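# Accuracy of critical points in sampled DC approximations of log-concave chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurate the local solutions of a chance-constrained problem in $n$ variables are once the indicator function is replaced with a ramp, the distribution with $N$ scenarios, and the constraint with a penalty of weight $\rho$. We assume a compact convex domain, a convex and uniformly Lipschitz constraint function, a log-concave probability function and a Slater point. With high probability, the sampled feasible set is then star-shaped about every point that is feasible with an explicit margin. For suitable parameters, every Clarke stationary point that attains half of the required probability on the sample is therefore feasible and globally optimal up to $O((n\log N/N)^{1/3})$. This worst-case rate is sharp, although global minimizers can attain a square-root rate. It cannot be improved by any other continuous monotone smoothing that has a short transition interval and is fixed before the sample and the costs. For linear constraints with nondegenerate random right-hand sides, the critical points computed by DC methods carry a further error of order $\rho/N$, which is also sharp.

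**Keywords** DC programming · Chance constraints · Sample average approximation · Bundle methods

## 1 Introduction

This work deals with sample approximations of the chance-constrained problem

$$\bar f:=\min\{\langle q,x\rangle:\ x\in X,\ P(x)\ge p\},\qquad P(x):=\mathbb P[c(x,\xi)\le 0],\tag{1}$$

where $X\subset\mathbb R^n$ is compact and convex, $p\in(0,1)$, and $c(\cdot,\xi)$ is convex. Hong, Yang and Zhang [4] approximate the constraint by a difference of convex (DC) functions depending on a width $t>0$. To test his proximal bundle method, de Oliveira [3, Sect. 6.2] penalizes this approximation with a parameter $\rho>0$ and draws independent scenarios $\xi^1,\dots,\xi^N$. With $A_s(x):=\frac1N\sum_j[c(x,\xi^j)+s]^+$, the resulting program is

$$\min_{x\in X}f(x):=f_1(x)-f_2(x),\qquad f_1:=\langle q,\cdot\rangle+\rho\max\{A_t-t(1-p),A_0\},\quad f_2:=\rho A_0.\tag{2}$$

The errors of this approach are attributed in [3] to the sample, the width $t$ and the solver tolerance. There is a fourth source: the solver only finds a critical point of (2), which is nonconvex even when (1) is convex. Indeed, Tables 2 and 3 of [3] report nearly optimal points for some methods and poor points for others. We therefore ask *how bad a critical point of (2) can be*, as measured by

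$$e(x):=\max\{\langle q,x\rangle-\bar f,\ p-P(x)\}.$$

Finite-sample results on feasibility and global optimal values were given by Luedtke and Ahmed [9]. Peña-Ordieres, Luedtke and Wächter [11] observe that sampling creates artificial local minimizers and that smoothing counteracts them. Their joint limit theorem in $N$ and the width concerns global solutions only, and in [12] the width is tuned empirically. For stationary points, Sun, Xu and Wang [14] prove convergence, with exponential probability estimates, to stationary points of the approximating expected-value problem. Cui, Liu and Pang [2] prove almost sure convergence results for Clarke stationary points of penalized sample approximations. The DC algorithms of [7,15] address the sampled problem itself. We know of no earlier result that determines the worst optimality gap of the local solutions.

We answer the question under the log-concavity, Lipschitz and Slater assumptions of Sect. 2.

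- If $\rho t$ exceeds an explicit constant, then with high probability all Clarke stationary points with smoothed sample probability at least $p/2$ have error $O\big(t+\sqrt{n\log N/(Nt)}\big)$. The best width gives $(n\log N/N)^{1/3}$. No density bound, differentiability or growth condition is required.
- This rate is sharp as $N\to\infty$, including the logarithm and the power of $n$. The lower bound covers every continuous monotone smoothing with a short transition interval, with a small recalibration of $p$ allowed, provided it is fixed before the sample and the costs.
- For $m$ linear constraints with nondegenerate random right-hand sides, mere criticality adds at most $2m\rho/N$ when this quantity is small. The order $\rho/N$ is attained. In this setting, Algorithm 1 of [3] thus has a global guarantee when it is started at a Slater point.

Locating empirical stationary points through uniform estimates of derivatives is a standard idea in statistics [10], as is absorbing a variance term into a drift [8]. In our argument the drift comes from the Slater margin. Our lower bound uses a shortest-interval problem, a classical source of cube-root phenomena [5]. In [5] the cube root describes the location of a global solution, whereas here it describes the cost of local ones.

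Section 2 states the assumptions, Sect. 3 studies the sampled feasible set, and Sect. 4 derives the error bounds. Their sharpness is the subject of Sect. 5, and Sect. 6 concludes.

## 2 Basic concepts and standing assumptions

Let $\Psi(x,s):=\mathbb P[c(x,\xi)+s\le0]$. We assume the following throughout.

- **(A1)** The function $c$ is measurable in $\xi$ and convex in $x\in\mathbb R^n$. For some seminorm $\|\cdot\|$ in which $X$ has diameter at most one, $|c(x,\xi)-c(y,\xi)|\le\|x-y\|$ for all $x,y,\xi$.
- **(A2)** $\Psi$ is log-concave on $X\times\mathbb R$.
- **(A3)** There are $x^\circ\in X$ and $\sigma,\gamma\in(0,1]$ with $\Psi(x^\circ,\sigma)\ge pe^\gamma$.

The unit diameter is a normalization, obtained by rescaling $c$. By Prékopa's theorem [13], (A2) holds when $\xi$ has a log-concave law and $c$ is jointly convex. This includes the constraint of the PlanToy problem in [3]. We fix $V>0$ such that $\langle q,x-y\rangle\le V$ for all $x,y\in X$.

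The ramp $\chi(u):=\min\{1,[-u]^+/t\}$ is nonincreasing, $1/t$-Lipschitz, concave on $(-\infty,0]$ and zero on $[0,\infty)$. The objective of (2) can be written as

$$f(x)=\langle q,x\rangle+\lambda[p-\hat P(x)]^+,\qquad \lambda:=\rho t,\qquad \hat P(x):=\frac1N\sum_{j=1}^N\chi(c(x,\xi^j)).\tag{3}$$

Marginals of log-concave functions are log-concave [13], and hence so is

$$\Psi_t(x,s):=\mathbb E\,\chi(c(x,\xi)+s)=\frac1t\int_0^t\Psi(x,s+u)\,du\ \ge\ \Psi(x,s+t).$$

We set $P_t:=\Psi_t(\cdot,0)\le P$. For $\alpha\in[0,1]$, the points that are feasible with margin $\alpha$ form the set

$$X_\alpha:=\{y\in X:\ \Psi(y,\alpha\sigma)\ge pe^{\alpha\gamma}\}.$$

As $P$ is upper semicontinuous, (1) has a solution $x^*$. By (A2) and (A3),

$$y_\alpha:=(1-\alpha)x^*+\alpha x^\circ\in X_\alpha\quad\text{and}\quad\langle q,y_\alpha\rangle\le\bar f+\alpha V.\tag{4}$$

We write $f'$ and $f^0$ for the ordinary and the Clarke directional derivatives, and define

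$$\operatorname{res}(x):=\sup_{y\in X}\big(-f^0(x;y-x)\big)\ge0 .$$

A point $x\in X$ is *c(larke)-stationary* if $\operatorname{res}(x)=0$. It is *critical* if $\partial f_2(x)$ meets $\partial f_1(x)+N_X(x)$. Local minimizers are c-stationary and satisfy $\partial f_2(x)\subset\partial f_1(x)+N_X(x)$ [3, Sect. 2].

Finally, for $N\ge4$ and $\delta\in(0,1)$, let

$$\Lambda:=15n\log N+\log\frac1\delta,\qquad \beta:=\max\left\{\frac{2t}{\sigma},\ 15\sqrt{\frac{\Lambda}{p\sigma\gamma Nt}},\ \frac4{p\gamma}\sqrt{\frac\Lambda N}\right\}.\tag{5}$$

## 3 Geometry of the sampled feasible set

In this section $\beta\le1$, which implies $pt\ge225/N$.

### 3.1 A lower estimate for directional derivatives

Let $h:=N^{-3}$. Given $z,w\in X$, set $z_h:=z+h(w-z)$ and

$$Y(\xi):=\frac{\chi(c(z_h,\xi))-\chi(c(z,\xi))}{h},\qquad Z(\xi):=\begin{cases}Y(\xi)&\text{if }|c(z,\xi)|>2h,\\-1/t&\text{otherwise.}\end{cases}$$

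Both variables are bounded by $1/t$ in absolute value. Let $\hat Z:=\frac1N\sum_jZ(\xi^j)$.

**Lemma 1** *If $x,d\in\mathbb R^n$ satisfy $\|x-z\|\le h^2$ and $\|d-(w-z)\|\le2h^2$, then $\hat P'(x;d)\ge\hat Z-4h/t$.*

*Proof* Fix $\xi$. The DC function $\varphi:=\chi(c(\cdot,\xi))$ is $1/t$-Lipschitz, so $\varphi'(x;d)\ge\varphi'(x;w-z)-2h^2/t$.

If $|c(z,\xi)|\le2h$, then $\varphi'(x;w-z)\ge-1/t=Z$. Otherwise $c(\cdot,\xi)$ keeps its sign on the segment from $x$ to $x+h(w-z)$, because it differs there from $c(z,\xi)$ by at most $h^2+h$. Thus $\varphi$ is concave on this segment. Its derivative $\varphi'(x;w-z)$ is then at least the difference quotient with step $h$, which is at least $Y-2h/t$. Averaging over the sample gives the result. □

The next lemma contains the main step. Moving toward a point with a margin produces a positive drift, and this drift dominates the variance whatever the density of $c(z,\xi)$ may be.

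**Lemma 2** *Let $\beta\le\alpha\le1$, $w\in X_\alpha$ and $p/4\le P_t(z)\le pe^{\alpha\gamma/4}$. Then $\hat Z-4h/t\ge p\alpha\gamma/10$ with probability at least $1-e^{-\Lambda}$.*

*Proof* Put $s:=\alpha\sigma/2\in[t,1/2]$, $\pi:=\mathbb P[|c(z,\xi)|\le2h]$, and

$$W:=\frac{\chi(c(z_h,\xi))-\chi(c(z_h,\xi)+hs)}h\ge0 .$$

We have $\Psi_t(w,s)\ge\Psi(w,\alpha\sigma)\ge pe^{\alpha\gamma}$. Log-concavity of $\Psi_t$ gives

$$\Psi_t(z_h,hs)\ge P_t(z)^{1-h}\Psi_t(w,s)^h\ge P_t(z)e^{3h\alpha\gamma/4}\ge P_t(z)+\tfrac3{16}hp\alpha\gamma .$$

Since $\mathbb EY=[\Psi_t(z_h,hs)-P_t(z)]/h+\mathbb EW$, it follows that

$$\mathbb EZ\ge\tfrac3{16}p\alpha\gamma+\mathbb EW-2\pi/t.\tag{6}$$

Suppose that $|c(z,\xi)|>2h$ and $Y<0$. Then $\chi(c(z,\xi))>0$ and $\chi(c(z_h,\xi))<1$. Hence $c(z,\xi)<-2h$ and $-t<c(z_h,\xi)<-h$, so $W=s/t$. The negative part of $Z$ therefore satisfies

$$\mathbb EZ^-\le\mathbb EW/s+\pi/t.\tag{7}$$

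Let $\vartheta:=s/4\le1/8$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ yields
$$\mathbb Ee^{-\vartheta tZ}\le\exp(-\vartheta t\,\mathbb EZ+\vartheta^2t\,\mathbb E|Z|).$$
By Markov's inequality, with probability at least $1-e^{-\Lambda}$,

$$\hat Z\ge\mathbb EZ-\vartheta\,\mathbb E|Z|-\frac{\Lambda}{\vartheta tN}=(1-\vartheta)\mathbb EZ-2\vartheta\,\mathbb EZ^--\frac{8\Lambda}{\alpha\sigma tN}.$$

After inserting (6) and (7), the coefficient of $\mathbb EW$ is $1/2-\vartheta>0$. Using (5) for the last term, we obtain

$$\hat Z\ge\big(\tfrac{21}{128}-\tfrac8{225}\big)p\alpha\gamma-2\pi/t.\tag{8}$$

It remains to bound $\pi$. Let $s_0:=pt/8\ge3h$. From $p/4\le P_t(z)\le s_0/t+\Psi(z,s_0)$ we get $\Psi(z,s_0)\ge p/8$. The function $\psi:=\log\Psi(z,\cdot)$ is concave, nonincreasing and nonpositive, so

$$\pi\le\Psi(z,-2h)-\Psi(z,3h)\le\psi(-2h)-\psi(3h)\le\frac{5h}{s_0}\log\frac8p\le\frac{120h}{p^2t}.$$

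Consequently $(2\pi+4h)/t\le244h/(pt)^2\le1/(200N)\le p\alpha\gamma/200$. Together with (8), this proves the lemma. □

### 3.2 Star-shapedness

**Theorem 1** *Assume (A1)–(A3) and $\beta\le1$. There is an event $\mathcal E$ of probability at least $1-\delta$, which does not depend on $q$ or $\rho$, on which the following statements hold.*

*(i) $|\hat P-P_t|\le\sqrt{\Lambda/N}$ on $X$.*

*(ii) Let $\alpha\in\{\beta,1\}$, $y\in X_\alpha$, and let $x\in X$ satisfy $p/2\le\hat P(x)\le p$. Then $\hat P'(x';y-x)\ge p\alpha\gamma/10$ for all $x'$ in a neighborhood of $x$.*

*(iii) The set $\{x\in X:\hat P(x)\ge p\}$ is star-shaped about every point of $X_\beta$.*

*Proof* In each of $X$, $X_\beta$ and $X_1$, choose a maximal set of points with mutual distances at least $h^2$. By the usual volume argument, each of these nets has at most $(1+2/h^2)^n\le N^{7n}$ points.

Let $\mathcal E$ be the event on which two conditions hold:

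- $|\hat P(z)-P_t(z)|\le\sqrt{\Lambda/(2N)}$ for every $z$ in the net of $X$;
- the conclusion of Lemma 2 holds for $\alpha\in\{\beta,1\}$ and all pairs $(z,w)$ from the nets of $X$ and $X_\alpha$ that satisfy its hypotheses.

By Hoeffding's inequality and Lemma 2, the complement of $\mathcal E$ has probability at most $4N^{14n}e^{-\Lambda}\le\delta$.

Given $x\in X$, take $z$ in the net with $\|x-z\|<h^2$. Both $|\hat P(x)-P_t(x)|$ and $|\hat P(x)-P_t(z)|$ are at most $\sqrt{\Lambda/(2N)}+2h^2/t\le\sqrt{\Lambda/N}$, which proves (i).

In the situation of (ii), the bound $\sqrt{\Lambda/N}\le p\alpha\gamma/4$ shows that $p/4\le P_t(z)\le pe^{\alpha\gamma/4}$. Take $w$ in the net of $X_\alpha$ with $\|y-w\|<h^2$. Lemmas 1 and 2 then apply to $d=y-x$ at every $x'$ with $\|x'-z\|<h^2$.

For (iii), suppose that $\hat P(x)\ge p$, $y\in X_\beta$, and $\hat P<p$ at some point of the segment from $x$ to $y$. At the last preceding point where $\hat P=p$, the derivative of $\hat P$ toward $y$ is nonpositive. This contradicts (ii). □

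On $\mathcal E$ we also have $\hat P(x^\circ)\ge pe^\gamma-p\gamma/4\ge p$.

## 4 Accuracy analysis

### 4.1 Clarke stationary points: main result

The penalty in (3) is constant where all scenarios are violated, so grossly infeasible points must be excluded.

**Theorem 2** *Assume (A1)–(A3), $\beta\le1$ and $\rho t\ge20V/(p\gamma)$. On the event $\mathcal E$, every $x\in X$ with $\hat P(x)\ge p/2$ and $\operatorname{res}(x)<V$ satisfies*

$$P(x)\ge p-\sqrt{\Lambda/N}\qquad\text{and}\qquad\langle q,x\rangle\le\bar f+\beta V+\operatorname{res}(x).$$

*Proof* Suppose that $\hat P(x)<p$. Integrating Theorem 1(ii) with $\alpha=1$ along short segments gives
$$f^0(x;x^\circ-x)\le V-\lambda p\gamma/10\le-V,$$
contrary to $\operatorname{res}(x)<V$. Thus $\hat P(x)\ge p$, and the first inequality follows from Theorem 1(i) and $P\ge P_t$.

Near $x$, the penalty is nonincreasing in the direction $y_\beta-x$. Indeed, it vanishes there if $\hat P(x)>p$, and Theorem 1(ii) applies if $\hat P(x)=p$. Hence
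$$-\operatorname{res}(x)\le f^0(x;y_\beta-x)\le\langle q,y_\beta-x\rangle,$$
and (4) gives the second inequality. □

Take $\delta=1/N$ and $t=(n\log N/N)^{1/3}$. Once $t$ is small enough that $\beta\le1$, all c-stationary points with $\hat P\ge p/2$ satisfy, with probability at least $1-1/N$,

$$e(x)\le C\,(n\log N/N)^{1/3},\tag{9}$$

where $C$ depends only on $p,\sigma,\gamma$ and $V$. By Theorem 1(i) and (iii), the same bound holds for all local minimizers of $\langle q,\cdot\rangle$ under the hard constraint $\hat P\ge p$.

### 4.2 Critical points and the proximal bundle method

**Lemma 3** *Let $k(x)$ be the number of scenarios $j$ for which $[c(\cdot,\xi^j)]^+$ is not differentiable at $x$. Every critical point of (2) satisfies $\operatorname{res}(x)\le2\rho k(x)/N$.*

*Proof* Take $g_2\in\partial f_2(x)\cap(\partial f_1(x)+N_X(x))$ and $d=y-x$ with $y\in X$. Then $f_1'(x;d)\ge\langle g_2,d\rangle\ge-f_2'(x;-d)$, so

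$$-f^0(x;d)\le-f'(x;d)\le f_2'(x;d)+f_2'(x;-d).$$

Each differentiable term of $f_2$ contributes zero to the right-hand side, and each other term contributes at most $2\rho/N$. □

**Corollary 1** *In addition to the assumptions of Theorem 2, let $c(x,\xi)=\max_{i\le m}\{\xi_i-\langle T_i,x\rangle\}$, where the variables $\xi_i$ and $\xi_i-\xi_{i'}$ ($i\ne i'$) have no atoms. Suppose that $2m\rho/N<V$. Then, with probability at least $1-\delta$, every critical point with $\hat P(x)\ge p/2$ satisfies*

$$P(x)\ge p-\sqrt{\Lambda/N},\qquad\langle q,x\rangle\le\bar f+\beta V+2m\rho/N.\tag{10}$$

*In particular, (10) holds at every cluster point of the stability centers of [3, Algorithm 1], run with zero tolerance from a point $x^0\in X$ with $\hat P(x^0)\ge3p/4$, such as $x^\circ$.*

*Proof* We claim that, almost surely, $k(x)\le m$ for all $x$. Set $\xi_0:=0$ and $T_0:=0$. Each scenario $j$ counted by $k(x)$ yields an edge $\{i,i'\}$ on the vertex set $\{0,\dots,m\}$ with $\xi^j_i-\xi^j_{i'}=\langle T_i-T_{i'},x\rangle$.

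Any $m+1$ such edges contain a cycle, possibly of length two. Summing along the cycle eliminates $x$ and shows that a sum of independent atomless variables is zero. There are finitely many such sums, and each vanishes with probability zero. This proves the claim, and (10) follows from Theorem 2 and Lemma 3.

By [3, Lemma 1 and Theorem 1], the cluster points $x$ are critical and satisfy $f(x)\le f(x^0)$. Hence $[p-\hat P(x)]^+\le p/4+V/\lambda\le p/2$. □

For the width used in (9) and the smallest admissible $\rho$, the ratio $\rho/N$ is $O(N^{-2/3})$. Critical points then obey the cube-root bound as well.

### 4.3 Some comments on global minimizers

Global minimizers are more accurate, as is known for the unsmoothed approximation [9]. In the setting of Theorem 2, put $\alpha:=\max\{t/\sigma,\sqrt{\Lambda/N}/(p\gamma)\}$. Theorem 1(i) gives $\hat P(y_\alpha)\ge p$. A global minimizer $x$ of (2) therefore satisfies $\langle q,x\rangle\le\bar f+\alpha V$ and $\hat P(x)\ge p/2$, and Theorem 2 bounds its infeasibility. With $t=\sqrt{\Lambda/N}$ its error is $O(\sqrt{\Lambda/N})$. We show next that the gap between this rate and (9) is real.

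## 5 Sharpness of the estimates

### 5.1 A shortest-interval problem

Let $n\ge2$ and $M:=n-1$. We write $\operatorname{av}$ for the average of $M$ components, and scalar functions act componentwise. Let $x=(v,\ell)\in X:=[-4,2]^M\times[6,14]$. Let $\xi=(I,\zeta)$, where $I$ and $\zeta$ are independent and uniform on $\{1,\dots,M\}$ and $[-20,0]$. For $\theta\in(0,1)$ define

$$b(x,\xi):=\max\{\zeta-v_I,\ v_I-\ell-\zeta\},\quad c:=b/14,\quad p:=\tfrac12,\quad\langle q,x\rangle:=\ell-\theta\operatorname{av}(v).\tag{11}$$

The constraint asks that the interval $[v_I-\ell,v_I]$ contain $\zeta$ with probability at least $1/2$.

Assumption (A1) holds with $\|x\|=(\|v\|_\infty+|\ell|)/14$. For $s\le\ell/2$,

$$20\,\Psi(x,s)=\operatorname{av}\big(\min\{v-s,0\}-\max\{v-\ell+s,-20\}\big),$$

because the midpoints $v_i-\ell/2$ lie in $[-20,0]$. This expression is concave, and $\Psi=0$ for $s>\ell/2$, so (A2) holds. Assumption (A3) holds with $x^\circ=(0,14)$, $\sigma=1/14$ and $\gamma=\log1.2$, and we may take $V=14$. None of these constants depends on $n$ or $\theta$. For $n=2$ the constraint consists of two linear inequalities in one uniform variable. For $n>2$ the law of $\xi$ is a mixture, although $\Psi$ remains log-concave.

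Since $20P(x)=\ell-\operatorname{av}(v^+)$, the optimal value is $\bar f=10$. Adding the cost excess and twenty times the infeasibility gives

$$21\,e(x)\ge(1-\theta)\operatorname{av}(v^+)+\theta\operatorname{av}(v^-).\tag{12}$$

### 5.2 The cube root cannot be improved

A *smoothing* is a triple $(\phi,p',\lambda)$ such that:

- $\phi$ is continuous and nonincreasing, equal to $1$ on $(-\infty,-\frac12]$ and to $0$ on $[\frac12,\infty)$;
- $|p'-p|\le1/50$ and $\lambda\in[40,\infty]$.

It defines the objective

$$F(x):=\langle q,x\rangle+\frac\lambda{20}[-Q(x)]^+,\qquad Q(x):=20\Big(\frac1N\sum_j\phi(b(x,\xi^j))-p'\Big),$$

where $\lambda=\infty$ stands for the hard constraint $Q\ge0$. Program (2) is a special case when $t\le1/28$ and $\rho t\ge40$.

**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. Fix $n\ge2$ and any deterministic sequence of smoothings, one for each $N$. There are deterministic $\theta_N\in(0,1)$ such that, with probability tending to one as $N\to\infty$, the function $F$ for problem (11) with $\theta=\theta_N$ has a local minimizer $x$ over $X$ with $Q(x)\ge-o(1)$ and*

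$$e(x)\ge c_0\,(n\log N/N)^{1/3}.$$

We use the following classical results.

- (Komlós, Major and Tusnády [6].) The empirical distribution function $\Gamma_N$ of $N$ independent uniform variables on $[0,1]$ can be coupled with a Brownian bridge $B$ so that $\sup_u|\Gamma_N(u)-u-N^{-1/2}B(u)|\le C\log N/N$ with probability tending to one.
- (Sudakov's inequality and Gaussian concentration [1].) Let $D_1,\dots,D_K$ be centered and jointly Gaussian, with $\mathbb E(D_k-D_{k'})^2\ge a^2$ for $k\ne k'$. Then $\mathbb E\max_kD_k$ is at least an absolute positive constant times $a\sqrt{\log K}$, and $\operatorname{Var}(\max_kD_k)\le\max_k\operatorname{Var}D_k$.

Below, $N$ is large, and all remainders are uniform in the smoothing. Write $\phi(u)=\nu([u,\infty))$, where $\nu$ is an atomless probability measure on $[-\frac12,\frac12]$, and set

$$g(u):=\int[u+s]^+\nu(ds),\qquad\ell_0:=20p'-2\int s\,\nu(ds),\qquad H(v):=\operatorname{av}\big(g(v)-\theta v\big).$$

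Then $g'(u)=\phi(-u)$, $g=0$ on $[-4,-\frac12]$, $0\le g\le2.5$ on $[-4,2]$, and $8.6\le\ell_0\le11.4$.

Let $\iota_i(\zeta):=(i+\zeta/20)/M$. The variable $\iota_I(\zeta)$ is uniform on $[0,1]$. With the bridge $B$ coupled to its sample, define

$$G_i(u,\ell):=\int\big[B(\iota_i(\min\{u+s,0\}))-B(\iota_i(u-\ell-s))\big]\,\nu(ds).$$

**Lemma 4** *Let $\eta:=N^{-9/20}$. With probability tending to one, the following statements hold.*

*(i) $Q(v,\ell)=\ell-\ell_0-\operatorname{av}g(v)+R(v,\ell)$ with $|R|\le\eta$ on $X$. Moreover, uniformly for $|\ell-\ell_0|\le4\eta$,*

$$R(v,\ell)=\frac{20}{\sqrt N}\sum_{i=1}^MG_i(v_i,\ell_0)+o(N^{-2/3}).$$

*(ii) For every nonempty compact $U\subset[-4,2]^M$, the function $F$ has a finite minimum over $U\times[6,14]$. Every minimizer satisfies*

$$|\ell-\ell_0-\operatorname{av}g(v)|\le3\eta\qquad\text{and}\qquad H(v)\le\min_UH+2\eta.$$

*Proof* The number $\phi(b(x,\xi))$ is the $\nu$-average over $s$ of the indicator of $v_I-\ell-s\le\zeta\le v_I+s$. Hence $\mathbb EQ=\ell-\ell_0-\operatorname{av}g(v)$, and the coupling gives
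$$R=20N^{-1/2}\sum_iG_i(v_i,\ell)+O(\log N/N).$$
A Brownian bridge is almost surely Hölder continuous with exponent $2/5$, so its Hölder constant is at most $\log N$ with probability tending to one. Then $|R|\le\eta$. Replacing $\ell$ with $\ell_0$ in the $G_i$ costs $O(N^{-1/2}\eta^{2/5}\log N)=o(N^{-2/3})$. This proves (i).

For (ii), put $u:=\ell-\ell_0-\operatorname{av}g(v)+\eta\ge Q(v,\ell)$. As $\lambda\ge40$,

$$F(v,\ell)\ge\ell-\theta\operatorname{av}(v)+2[-u]^+=\ell_0-\eta+H(v)+|u|.$$

For any $v'\in U$, the length $\ell':=\ell_0+\operatorname{av}g(v')+\eta$ lies in $[6,14]$ and gives $Q\ge0$. Thus $F(v',\ell')=\ell_0+\eta+H(v')$. A minimizer exists by lower semicontinuity, and it satisfies $H(v)+|u|\le\min_UH+2\eta$. Both estimates follow. □

*Proof of Theorem 3* Let $\varepsilon:=(M\log N/N)^{1/3}$, so that $\varepsilon^2=o(\eta)$ and $\eta=o(\varepsilon)$. Since $M\ge n/2$, it suffices to obtain an error of at least an absolute constant times $\varepsilon$. All the minimizers in Lemma 4(ii) satisfy $Q\ge-4\eta$. For each $N$ we distinguish two cases.

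*First case: a wide transition.* Suppose that $\phi(-\varepsilon)-\phi(\varepsilon)<1/6$. Then $g'$ varies by less than $1/6$ on $[-\varepsilon,\varepsilon]$. For one of the values $\theta\in\{1/3,2/3\}$, the continuous function $g'-\theta$ has absolute value at least $1/12$ on this interval. Hence $\min H\le g(0)-\varepsilon/12$.

On the other hand, $H(v)\ge g(0)-\operatorname{av}|v|$. By Lemma 4(ii), a global minimizer of $F$ has $\operatorname{av}|v|\ge\varepsilon/12-2\eta\ge\varepsilon/24$. Inequality (12) gives $21e(x)\ge\varepsilon/72$.

*Second case: a steep transition.* Suppose that $\phi(-\varepsilon)-\phi(\varepsilon)\ge1/6$. Let $K:=\lfloor1/(3\varepsilon)\rfloor$ and $u_k:=-4+3k\varepsilon\in[-4,-3]$ for $0\le k\le K$. The functions

$$\Phi_k(\zeta):=\phi(\max\{\zeta-u_k,\ u_k-\ell_0-\zeta\})$$

are supported in $[-20,0]$ and are translates of one function of total variation $2$. For $k\ge1$, the difference $\Delta_k:=\Phi_{k-1}-\Phi_k$ thus satisfies

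$$\int\Delta_k=0,\qquad|\Delta_k|\le1,\qquad\int|\Delta_k|\le6\varepsilon.$$

On $J_k:=[u_{k-1}+\varepsilon,u_{k-1}+2\varepsilon]$ we have $\Delta_k\le\phi(\varepsilon)-\phi(-\varepsilon)\le-1/6$.

The intervals $J_k$ are disjoint. For each $k'$, at most $72$ indices $k$ therefore satisfy $\int_{J_k}|\Delta_{k'}|\ge\varepsilon/12$. Every other index satisfies $\int_{J_k}|\Delta_k-\Delta_{k'}|\ge\varepsilon/12$, and the Cauchy–Schwarz inequality gives $\int(\Delta_k-\Delta_{k'})^2\ge\varepsilon/144$. Greedy selection yields at least $K/72$ indices for which this bound holds pairwise.

Now consider the Gaussian variables

$$D_{ik}:=G_i(u_{k-1},\ell_0)-G_i(u_k,\ell_0)=\int\Delta_k(\zeta)\,dB(\iota_i(\zeta)).$$

Since the integrands have integral zero,

$$\mathbb E(D_{ik}-D_{ik'})^2=\frac1{20M}\int(\Delta_k-\Delta_{k'})^2,\qquad\operatorname{Var}D_{ik}\le\frac\varepsilon M.$$

Moreover, $\log(K/72)\ge\frac14\log N$ for large $N$. We apply the Gaussian estimates to the selected indices and then use Chebyshev's inequality. This gives an absolute $c_1>0$ such that, with probability tending to one, each $i$ has an index $k_i$ with

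$$\frac{D_{ik_i}}{\sqrt N}\ge c_1\sqrt{\frac{\varepsilon\log N}{MN}}=\frac{c_1\varepsilon^2}M.\tag{13}$$

Choose $\theta:=c_1\varepsilon$, and let $x=(v,\ell)$ minimize $F$ over $\prod_i[-4,u_{k_i}]\times[6,14]$. As $g$ vanishes on $[-4,-3]$, Lemma 4(ii) gives $|\ell-\ell_0|\le3\eta$.

Suppose that $v_i=u_{k_i}$ for some $i$. Replace $v_i$ with $u_{k_i-1}$ and decrease $\ell$ by $10c_1\varepsilon^2/M$. The linear cost changes by $(3-10)c_1\varepsilon^2/M<0$. By Lemma 4(i) and (13), $Q$ increases by at least

$$(20-10)c_1\varepsilon^2/M-o(N^{-2/3})>0.$$

Thus $F$ decreases, which is a contradiction. Hence $v_i<u_{k_i}$ for all $i$, and $x$ is a local minimizer of $F$ over $X$. Since $\operatorname{av}(v^-)\ge3$, inequality (12) gives $e(x)\ge c_1\varepsilon/7$. □

### 5.3 The penalty term cannot be removed

Increasing $\rho$ does not affect the bound for c-stationary points. It does, however, create poor critical points.

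**Proposition 1** *Consider program (2) for problem (11) with $n=2$ and $\theta:=\min\{1,\rho/N\}/28$. Suppose that $\rho t\ge20V/(p\gamma)$ and $\theta\ge20\beta$. With probability at least $1-\delta-(19/20)^N$, there is a critical point $x$ with $\hat P(x)\ge p/2$ and*

$$e(x)\ge\min\{1,\rho/N\}/294.$$

*Proof* With the stated probability, $\mathcal E$ occurs and some scenario has $\zeta^j\in[-13,-12]$. The function $\tilde f_2:=f_2-2\theta[b(\cdot,\xi^j)]^+$ is convex, because $2\theta\le\rho/(14N)$. Let $x=(v,\ell)$ minimize over $X$ the function

$$f_1-\tilde f_2=\ell-\theta v+2\theta[v-\ell-\zeta^j]^++\lambda[p-\hat P]^+ .$$

The sum of the first three terms varies by at most $V=14$ on $X$. Comparison with $x^\circ$ therefore gives $\hat P(x)\ge p/2$.

Suppose that $v-\ell>\zeta^j$. Then $x$ is a local minimizer of (3) for the cost $(1-2\theta)\ell+\theta v$, whose optimal value in (1) is $10(1-2\theta)-4\theta$. Theorem 2 yields $\ell\ge10-20\sqrt{\Lambda/N}\ge10-\beta$, and then $\theta(v+4)\le15\beta$. Thus $v-\ell\le-13.25+\beta<\zeta^j$, a contradiction.

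It follows that $v-\ell\le\zeta^j$, so the inequality $\tilde f_2\le f_2$ holds with equality at $x$. The nonempty set $\partial\tilde f_2(x)$ is then contained in $\partial f_2(x)$. By minimality it is also contained in $\partial f_1(x)+N_X(x)$. Hence $x$ is critical for (2).

Finally, $\ell\ge10-20e(x)$ and $v-\ell\le-12$ give
$$e(x)\ge(1-\theta)\ell+12\theta-10\ge2\theta-20e(x),$$
that is, $e(x)\ge2\theta/21$. □

This instance has the form required in Corollary 1 with $m=2$, so the order $\rho/N$ in (10) is exact.

The experiments in [3] use $\rho/N=n$, and in that regime an explicit critical point may be available. Let $\hat x$ minimize $\langle q,\cdot\rangle$ over $X$ subject to all $N$ scenario constraints, and suppose that $\rho/N$ is an exact penalty parameter for that convex program. Then $\hat x$ minimizes $\langle q,\cdot\rangle+f_2$ over $X$, and $0\in\partial f_2(\hat x)$. Since
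$$f_1=\langle q,\cdot\rangle+f_2+\lambda[p-\hat P]^+,$$
the point $\hat x$ is critical for *every* $p\le\hat P(\hat x)$. This argument does not use (A2). It is consistent with [3, Table 3], where the DCA solvers return the same values for $p=0.8$ and $p=0.9$, although we have not rerun those experiments.

## 6 Concluding remarks

Under (A1)–(A3), and away from grossly infeasible points, the worst-case accuracy of local solutions of (2) is $(n\log N/N)^{1/3}$ for the best choice of width. Up to logarithms, making all of them $\epsilon$-accurate takes of the order of $n/\epsilon^3$ scenarios, while $n/\epsilon^2$ suffice for global minimizers. The analysis also gives a rule for the parameters: take $t$ of order $(n\log N/N)^{1/3}$ and $\rho$ of order $1/t$. In the setting of Corollary 1, this rule gives the same rate for methods that only guarantee criticality.

The lower bounds show that poor local solutions exist. They do not show that a particular method reaches them, and they do not cover smoothings adapted to the sample or to the costs. Whether a continuation scheme in $t$ can recover the square-root rate with a local DC method is not settled here.
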